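# A Direct Proof That the Type II Penalty Has No Spurious Minima for Highly Scaled Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf, Rao, and Nagarajan showed that the nonconvex Type II penalty underlying sparse Bayesian learning has a single minimum over the solutions of an underdetermined linear system, located at the maximally sparse solution, provided that the dictionary has full spark and the nonzero coefficients have widely separated magnitudes. Their argument reduces the problem to basic feasible solutions, transfers it to latent variable space, derives a test for local minimality there, and evaluates the test asymptotically. We give a short, self-contained proof that needs none of these steps. At any other feasible point, the penalty has a tangent upper bound given by a weighted $\ell_1$ norm, and elementary inequalities show that this norm is strictly smaller at the sparse solution. The penalty therefore decreases along the entire line segment leading to that solution. The proof also gives explicit scaling constants and covers every sufficiently small value of the regularization parameter, including zero.**

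***Index Terms*—Local minima, reweighted $\ell_1$ minimization, sparse Bayesian learning, sparse representations, Type II estimation.**

## I. Introduction

Consider the noiseless linear model

$$y=\Phi x \tag{1}$$

where the dictionary $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_1,\dots,\phi_m$ and $m>n$. Any $x$ satisfying (1) is called *feasible*. We seek a *maximally sparse* feasible vector, meaning one for which the number $\|x\|_0$ of nonzero entries is smallest.

Practical methods replace $\|x\|_0$ by a more tractable penalty. A convex replacement may move the global minimum, while a concave one may create many local minima. The central recovery guarantee of Wipf, Rao, and Nagarajan [11, Theorem 8] identifies a regime in which the Type II penalty has neither defect, even with $n-1$ nonzero coefficients. The purpose of this paper is to prove that theorem more simply.

### A. The Type II Penalty

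Sparse Bayesian learning [4] assigns a variance $\gamma_i\ge0$ to each coefficient. In coefficient space it corresponds to the penalty [7], [11]

$$g_\lambda(x)\triangleq\inf_{\gamma\ge0}\ \sum_i\frac{x_i^2}{\gamma_i}+\log|\Sigma|,\qquad \Sigma\triangleq\lambda I+\sum_i\gamma_i\phi_i\phi_i^T \tag{2}$$

where $\lambda\ge0$ and $|\Sigma|$ is the determinant. We require $\gamma_i>0$ whenever $x_i\ne0$, and we set $0/0=0$ and $\log0=-\infty$. This is [11, (27)] with $f=0$, the setting of the theorem in question. The noiseless Type II estimator [11, (29)] is

$$x_{(II)}\triangleq\lim_{\lambda\to0}\ \arg\min_{x:\ y=\Phi x}\ g_\lambda(x). \tag{3}$$

### B. Definitions and Problem Statement

Throughout we assume $\operatorname{spark}(\Phi)=n+1$, so that any $n$ columns form a basis. For an index set $S$, we write $\Phi_S$ and $x_S$ for the corresponding columns and entries. The scaling constants will depend on the dictionary only through

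$$\kappa\triangleq\max_{|S|=n}\ \max_j\ \|\Phi_S^{-1}\phi_j\|_1\in[1,\infty). \tag{4}$$

A quantity of the same form appears in Tropp's exact recovery condition [5].

Let $y=\Phi x'$, and let $x'_{(i)}$ be the $i$th largest magnitude in $x'$. Theorem 8 of [11] asserts that there are constants $\nu_1,\dots,\nu_{n-2}\in(0,1]$, depending only on $\Phi$, with the following property. Whenever

$$\|x'\|_0<n\quad\text{and}\quad x'_{(i+1)}\le\nu_i\,x'_{(i)},\qquad i=1,\dots,n-2, \tag{5}$$

the vector $x'$ is the only minimum, local or global, of problem (3), and it is the unique maximally sparse solution.

Since (3) involves a limit, its local minima can be understood either as those of $g_0$ or as those of $g_\lambda$ for small $\lambda>0$. We prove the assertion under both readings. Specifically, we fix

$$\nu_i=\nu\triangleq\frac1{(21\kappa)^2},\qquad \lambda_0\triangleq\frac1{10m}\left(\frac{\sigma\mu}{42\kappa^2}\right)^2 \tag{6}$$

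and treat all $\lambda\in[0,\lambda_0]$ together. Here $\sigma^2>0$ is the smallest eigenvalue of $\Phi\Phi^T$, and $\mu$ is the smallest nonzero magnitude in $x'$ (take $\mu=1$ if $x'=0$).

### C. Overview

Section II attaches a weighted $\ell_1$ norm to a coefficient vector and records three of its properties. Section III shows that this norm always prefers $x'$, deduces the theorem, and compares the argument with the earlier one. Section IV concludes. Complete proofs are collected in the Appendix, and they use no result from the cited literature.

The theorem goes back to Wipf and Rao [10], following their study of necessary conditions for local minima [9]. Related guarantees for clustered dictionaries [12] and for multiple-response models [6] are not treated here.

## II. Analysis of the Type II Penalty in $x$-Space

We need only the following facts about (2).

*Lemma 1:* Fix $x$, and suppose that $\lambda>0$ or $\|x\|_0\ge n$. Then the infimum in (2) is finite and is attained with $\Sigma$ positive definite. Using this $\Sigma$, define

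$$N(u)\triangleq(u^T\Sigma^{-1}u)^{1/2},\qquad w_i\triangleq N(\phi_i)>0,\qquad \|z\|_w\triangleq\sum_iw_i|z_i|.$$

Then, for every $z\in\mathbb R^m$ and every index set $T$,

$$g_\lambda(z)\le g_\lambda(x)+2\big(\|z\|_w-\|x\|_w\big), \tag{7}$$

$$\|x\|_w=n-\lambda\operatorname{tr}\Sigma^{-1}, \tag{8}$$

$$N\Big(\sum_{i\in T}x_i\phi_i\Big)^2\le\sum_{i\in T}w_i|x_i|. \tag{9}$$

In particular, $w_i|x_i|\le1$ for every $i$.

We call $w$ the *weights at $x$*. No novelty is claimed for this lemma. The bound (7) underlies the reweighted $\ell_1$ method of Wipf and Nagarajan [7], [8] (see also [11, (53)–(55)]). The identity (8) is a form of MacKay's count of well-determined parameters [2], and (9) is the Cauchy–Schwarz inequality.

The useful observation is that (8) and (9) together already rule out local minima in the simplest case. Let $\lambda=0$ and $n\ge2$, and let $x'$ have a single nonzero entry. Any other feasible $x$ has at least $n$ nonzero entries, and its weights satisfy

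$$\|x'\|_w=N(y)\le\sqrt{\|x\|_w}=\sqrt n<n=\|x\|_w. \tag{10}$$

By (7), any step from $x$ toward $x'$ lowers the penalty.

## III. Type II Local Minima With Highly Scaled Coefficients

### A. Comparison With Competing Solutions

We first check that Lemma 1 applies to every competitor of $x'$, even when $\lambda=0$.

*Lemma 2:* Under (5) and (6), every feasible $x\ne x'$ has $\|x\|_0\ge n$.

The main step extends (10) to all highly scaled $x'$.

*Lemma 3:* Under (5) and (6), let $0\le\lambda\le\lambda_0$, let $x\ne x'$ be feasible, and let $w$ be the weights at $x$. Then $\|x'\|_w<\|x\|_w$.

To see the idea, order the entries of $x'$ by decreasing magnitude and let $r$ be the first index whose weight is not small. Discrepancies between $x$ and $x'$ before $r$ matter little because their weights are small. Entries of $x'$ after $r$ matter little because of (5). What remains is the one-column situation of (10), with $n$ replaced by $s=\sum_{i\ge r}w_i|x_i|$. If $r\le n-1$ and $\lambda=0$, then Lemma 1 gives $s\ge2$, and the gap between $\sqrt s$ and $s$ absorbs both errors.

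### B. Absence of Suboptimal Local Minima

*Theorem 1:* Let $\operatorname{spark}(\Phi)=n+1$ and $y=\Phi x'$, where $x'$ satisfies (5) with $\nu_i=(21\kappa)^{-2}$. Then $x'$ is the unique maximally sparse solution of (1). Moreover, for every $\lambda\in[0,\lambda_0]$ and every feasible $x\ne x'$,

$$g_\lambda\big((1-\theta)x+\theta x'\big)<g_\lambda(x)\qquad\text{for all }\theta\in(0,1]. \tag{11}$$

Hence, for each such $\lambda$, the vector $x'$ is the global minimizer and the only local minimizer of $g_\lambda$ on the feasible set. In particular, $x_{(II)}=x'$.

This contains [11, Theorem 8] in full. It is noted in [11] that reweighted $\ell_1$ minimization can be used to find $x'$ in this regime. Lemma 3 gives this directly, with finite termination.

*Corollary 1:* In the setting of Theorem 1, fix $\lambda\in[0,\lambda_0]$ and start from any feasible $x$. While $\|x\|_0\ge n$, compute the weights $w$ at $x$ and replace $x$ by a minimizer of $\|\cdot\|_w$ over the feasible set that has at most $n$ nonzero entries. This procedure stops at $x'$ after finitely many steps.

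### C. Relationship With the Earlier Proof

The proof in [11] has four stages:

1. Local minima are reduced to basic feasible solutions, using a concave conjugate representation of the penalty [11, Theorem 3] and a theorem of Rao *et al.* [3].
2. Local minima in $x$-space are matched with local minima in $\gamma$-space [11, Theorem 2].
3. The $\gamma$-space cost is differentiated at a nondegenerate basic feasible solution to obtain a sign test [11, Theorem 7].
4. The test is expanded asymptotically for each basis and each ordering of the columns, and the smallest of the resulting thresholds is selected.

Here a single descent direction, $x'-x$, works at every feasible point. There is thus no need to locate candidate minima, relate two cost functions, or construct a test. The same inequality also identifies the global minimum and settles the limit in (3).

Besides Lemma 1, two ideas are borrowed. Splitting the coefficients around a pivot index comes from [11], where the pivot is the first generating column missing from a basis. Our proof of Lemma 2 is a quantitative form of [11, (74)–(77)], whereas Lemma 3 selects its pivot by the weights. Also, the first step in the proof of Lemma 3 follows the standard null space argument of compressive sensing (see, e.g., [1]).

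## IV. Conclusion

For highly scaled coefficients, the Type II penalty decreases along every feasible line segment that ends at the maximally sparse solution. The reason is that the tangent weights are lengths of dictionary columns in a common Euclidean norm. A group of columns with total weighted cost $s$ synthesizes a vector of length at most $\sqrt s$, so when $s>1$ a single column aligned with that vector represents it more cheaply. The constants in (6) have not been optimized, and $\kappa$ may be large and expensive to compute.

## Appendix

Relabel the columns so that $|x'_1|\ge|x'_2|\ge\cdots\ge|x'_m|$. This affects neither $\kappa$ nor $\sigma$. Since $x'_i=0$ for $i\ge n$, conditions (5) and (6) give $|x'_{i+1}|\le\nu|x'_i|$ for all $i$. Hence, for every $r$,

$$\sum_{i>r}|x'_i|\le\frac{\nu}{1-\nu}\,|x'_r|\le\frac{|x'_r|}{440\kappa^2}. \tag{12}$$

*Proof of Lemma 1:* Let $J$ be the support of $x$. Since $|\Sigma|$ is nondecreasing in each $\gamma_i$, we may set $\gamma_i=0$ outside $J$.

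To see that the infimum is attained, let $\tau$ be the smallest of $1$ and the $\gamma_i$ with $i\in J$. By hypothesis, $\Sigma\succeq\tau(\lambda I+\Phi_J\Phi_J^T)\succeq c\tau I$ for a constant $c>0$. As $\tau\to0$, the first term of (2) grows at least like a multiple of $1/\tau$, while the second is at least $n\log(c\tau)$. So on any sublevel set, $\tau$ and the eigenvalues of $\Sigma$ are bounded away from zero. Since $|\Sigma|$ is bounded above there, so are the eigenvalues, and hence so are the $\gamma_i$. The sublevel sets are therefore compact in $(0,\infty)^J$, and a minimizer exists with $\Sigma\succ0$.

For $i\in J$, the derivative with respect to $\gamma_i$ is $w_i^2-x_i^2/\gamma_i^2$, which vanishes at the minimizer. Thus, for all $i$,

$$x_i^2/\gamma_i=\gamma_iw_i^2=w_i|x_i|. \tag{13}$$

Summing gives $\|x\|_w=\operatorname{tr}[\Sigma^{-1}(\Sigma-\lambda I)]$, which is (8). It also gives $g_\lambda(x)=\|x\|_w+\log|\Sigma|$.

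For (7), use the trial variances $\tilde\gamma_i=|z_i|/w_i$, with associated matrix $\tilde\Sigma$. Applying $\log a\le a-1$ to the eigenvalues of $\Sigma^{-1}\tilde\Sigma$ yields

$$\log|\tilde\Sigma|-\log|\Sigma|\le\operatorname{tr}[\Sigma^{-1}(\tilde\Sigma-\Sigma)]=\sum_i(\tilde\gamma_i-\gamma_i)w_i^2=\|z\|_w-\|x\|_w.$$

Since $g_\lambda(z)\le\|z\|_w+\log|\tilde\Sigma|$, we obtain (7).

For (9), put $u=\sum_{i\in T}x_i\phi_i$ and $p=\Sigma^{-1}u$. Then $\sum_i\gamma_i(\phi_i^Tp)^2\le p^T\Sigma p=N(u)^2$, so Cauchy–Schwarz gives

$$N(u)^2=\sum_{i\in T}x_i\,\phi_i^Tp\le\Big(\sum_{i\in T}x_i^2/\gamma_i\Big)^{1/2}N(u).$$

With (13), this is (9). Taking $T=\{i\}$ gives $w_i|x_i|\le1$. ∎

*Proof of Lemma 2:* Suppose that $x\ne x'$ is feasible and $\|x\|_0<n$. The support of $x$ cannot contain that of $x'$, because the corresponding columns are independent. So the first index $r$ with $x_r=0$ has $x'_r\ne0$.

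Choose a set $S$ of $n$ indices containing $r$ and the support of $x$. It contains $1,\dots,r$. Expand both sides of $\Phi x=\Phi x'$ in the basis $\Phi_S$ and compare the coefficients of $\phi_r$. This gives $0=x'_r+\sum_{i>r}c_ix'_i$ with $|c_i|\le\kappa$, which contradicts (12). ∎

*Proof of Lemma 3:* Put $v=x-x'\ne0$, and suppose to the contrary that $\|x\|_w\le\|x'\|_w$.

Let $S$ index the $n$ smallest weights, with ties broken arbitrarily, and let $\omega$ be the largest of these. Let $r$ be the first index with $w_r\ge\omega/(21\kappa)$. Every $i<r$ has $w_i<\omega$ and so belongs to $S$. Expanding $\phi_j$ in the basis $\Phi_S$ and using the triangle inequality for $N$ gives

$$w_j\le\kappa\omega\le21\kappa^2w_r\qquad\text{for all }j. \tag{14}$$

Define two main terms and two error terms:

$$s=\sum_{i\ge r}w_i|x_i|,\qquad b=\sum_{i\ge r}w_i|x'_i|,\qquad e=\sum_{i<r}w_i|v_i|,\qquad t=\sum_{i>r}w_i|x'_i|.$$

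*Step 1: The errors are small.* Since $\Phi v=0$, we have $v_S=-\sum_{j\notin S}v_j\Phi_S^{-1}\phi_j$. Every $j\notin S$ satisfies $j\ge r$ and $w_j\ge\omega$. Therefore

$$21e\le\frac\omega\kappa\|v_S\|_1\le\omega\sum_{j\notin S}|v_j|\le\sum_{j\ge r}w_j|v_j|\le s+b.$$

The supposition $\|x\|_w\le\|x'\|_w$ gives $s\le b+e$. These two inequalities yield the first two bounds below. The third follows from (12) and (14), which give $t\le\frac{21}{440}w_r|x'_r|$:

$$e\le b/10,\qquad s\le11b/10,\qquad t\le b/20. \tag{15}$$

If $b=0$, then $e=s=0$ and so $v=0$, which is excluded. Thus $b>0$. By the ordering of $x'$, it follows that $x'_r\ne0$, and hence $r\le n-1$.

*Step 2: The total weighted cost falls short of $n$.* Rewrite $\Phi v=0$ as

$$x'_r\phi_r=\sum_{i\ge r}x_i\phi_i+\sum_{i<r}v_i\phi_i-\sum_{i>r}x'_i\phi_i.$$

Apply $N$, using (9) on the first sum and the triangle inequality on the rest. The result is $b-t\le\sqrt s+e+t$. By (15),

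$$\sqrt s\ge\tfrac45\,b\ge\tfrac8{11}\,s.$$

Thus $\sqrt s\le11/8$, so that $s<1.9$ and $b<2$. Since each $w_i|x_i|\le1$,

$$\|x\|_w\le(r-1)+s<n-\tfrac1{10}. \tag{16}$$

For $\lambda=0$, this contradicts (8). For $0<\lambda\le\lambda_0$, note that $w_r\mu\le b<2$, so (14) gives $w_j\le42\kappa^2/\mu$ for all $j$. Then

$$\lambda\operatorname{tr}\Sigma^{-1}\le\frac\lambda{\sigma^2}\operatorname{tr}(\Sigma^{-1}\Phi\Phi^T)=\frac\lambda{\sigma^2}\sum_jw_j^2\le\frac1{10},$$

and (16) again contradicts (8). ∎

*Proof of Theorem 1:* Lemma 2 shows that $x'$ is the unique maximally sparse solution, and that Lemma 1 applies at every feasible $x\ne x'$. By (7), the convexity of $\|\cdot\|_w$, and Lemma 3,

$$g_\lambda\big((1-\theta)x+\theta x'\big)\le g_\lambda(x)+2\theta\big(\|x'\|_w-\|x\|_w\big)<g_\lambda(x)$$

for all $\theta\in(0,1]$. This is (11). Taking $\theta$ arbitrarily small shows that $x$ is not a local minimizer. Taking $\theta=1$ shows that $x'$ is the unique global minimizer. Since this holds for every $\lambda\in[0,\lambda_0]$, the limit in (3) exists and equals $x'$. ∎

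*Proof of Corollary 1:* Each step is a linear program with $n$ equality constraints, so it has an optimal solution with at most $n$ nonzero entries. By the spark condition, only finitely many feasible vectors have this property. While $\|x\|_0\ge n$ we have $x\ne x'$, so Lemma 3 and (7) show that the step strictly decreases $g_\lambda$. No vector is visited twice, and the procedure must stop. By Lemma 2, it stops at $x'$. ∎
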